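\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cond}{Condition}[section]
\newcommand{\noise}{\boldsymbol{\epsilon}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cL}{\mathcal L}
\newcommand{\cW}{\mathcal W}

\begin{document}
\title{The Tail Index Sets the Threshold of Variational Inference for High Dimensional Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine what conjugate coordinate ascent variational inference computes in sparse regression with a heavy tail shrinkage prior, when it is started from equal variances. Let the prior have a small scale and tails $|\beta|^{-1-\nu}$, and let the $n\times p$ design be sub-Gaussian. Over a wide range of small $\nu$, we prove that the algorithm has the loss of hard thresholding at $\sqrt{\nu p/n}$ standard errors. Every fixed tail index, including that of the horseshoe, loses coefficients as large as order $\sigma\sqrt p/n$. In contrast, taking $\nu$ just above $2(n/p)\log(p/s)$ attains the minimax loss $2\sigma^2s\log(p/s)/n$ up to a factor arbitrarily close to one. This holds after $O(p/n)$ iterations and at all later times, with no pilot estimator and no annealing schedule. The guarantee belongs to the algorithm: under the same prior, the global optimum of the variational objective can be inconsistent.
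\end{abstract}

\section{INTRODUCTION}
Heavy tail shrinkage priors, such as the Student-$t$ and the horseshoe \citep{CPS}, give posteriors with nearly optimal contraction rates in sparse regression \citep{SL}. They are Gaussian scale mixtures, so they also admit a simple variational Bayes (VB) algorithm that alternates a weighted ridge regression with an update of the weights \citep{BT,ADC,NOW}. This coordinate ascent variational inference (CAVI) is a common substitute for Gibbs sampling.

Most theory for sparse VB concerns the global maximizer of the evidence lower bound (ELBO). \citet{RS} treat spike-and-slab priors, and \citet{BSC} obtain the rate $\sqrt{s\log p/n}$ for the Student-$t$ prior. The latter authors acknowledge a gap between their theory and their algorithm, which works on the augmented model and starts from the Lasso. Since the ELBO is not concave, it remains to find out whether VB can locate the signal on its own. For spike-and-slab priors, \citet{OYM} and \citet{HWL} prove selection consistency of particular algorithms, and \citet{HZZ} obtain a near-minimax rate for any output whose ELBO is within $O(s\log p)$ of the supremum.

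For the Student-$t$ prior, CAVI is the variational form of sparse Bayesian learning \citep{Tip}. That literature describes the global and local optima \citep{WR}, gives reweighted $\ell_1$ and greedy variants with guarantees \citep{WN,AG}, studies a thresholded version of the estimator \citep{YA}, and characterizes stationary points in large systems \citep{XS}. These results do not say which stationary point CAVI reaches on noisy data.

In this work we follow the whole trajectory of CAVI from a flat start and find its loss to first order. The answer is governed by $\tau=\nu p/n$, where $\nu$ is the tail index: coefficients above $\sqrt\tau$ standard errors are recovered, and those below are lost. This is very different from the exact posterior, where a fixed tail index costs at most a constant factor in the normal means model \citep{Song}. For CAVI it costs a factor of order at least $p/(n\log p)$. With the right vanishing index, the same algorithm reaches the minimax constant of \citet{SC}.

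\section{PRELIMINARIES}
\subsection{Sparse Regression}
We observe $Y=X\beta^0+\sigma\noise$, where $X$ is $n\times p$, $\noise\sim\mathcal N(0,I_n)$ is independent of $X$, and $\sigma$ is known. The support $\xi^0$ of $\beta^0$ has at most $s\ge1$ elements. We let $p>n\to\infty$, write $a\prec b$ for $a/b\to0$, and write w.h.p.\ for ``with probability tending to one''. The results hold along every admissible sequence $\beta^0$, hence uniformly in $\beta^0$.

\begin{cond}\label{c1}
The entries of $X$ are i.i.d.\ with mean $0$, variance $1$ and bounded sub-Gaussian norm.
\end{cond}
\begin{cond}\label{c2}
$s\log p\prec n$, and $s\le p^{1-c_0}$ for a constant $c_0>0$.
\end{cond}
\begin{cond}\label{c3}
The starting value $\gamma_0$ is nonrandom, and $\sigma^2\vee\|\beta^0\|_\infty^2\le\gamma_0\le\sigma^2p^K$ for a constant $K$.
\end{cond}

\noindent{\bf Remark:} Condition \ref{c2} asks for no more observations than consistent estimation needs. Condition \ref{c3} says that the start is diffuse. There is no lower bound on the nonzero coefficients.

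\subsection{Shrinkage Priors and Coordinate Ascent}
\paragraph{Prior Distribution} Independently over $j$, let
\[
\beta_j\mid\lambda_j\sim\mathcal N(0,\lambda_j^{-1}),\qquad \pi(\lambda_j)\propto\lambda_j^{\nu/2-1}L(b_n\lambda_j),
\]
where $L:[0,\infty)\to(0,\infty)$ makes the prior proper and satisfies $-1\le(\log L)'\le0$. The marginal density decays like $|\beta_j|^{-1-\nu}$, and $b_n>0$ controls its scale. The choice $L(x)=e^{-x}$ is the Student-$t$ prior with $\nu$ degrees of freedom. The choice $L(x)=(1+x/c)^{-c}$ is the three parameter beta family of \citet{ADC}, and $\nu=c=1$ is the horseshoe.

\paragraph{Variational Inference} CAVI minimizes the Kullback--Leibler divergence from $q(\beta)q(\lambda)$ to the joint posterior, one factor at a time. Put $\gamma_j=1/\mathbb E_q\lambda_j$ and start from $\gamma^0_j=\gamma_0$ for all $j$. Then $q_t(\beta)=\mathcal N(\mu^t,V^t)$, where
\begin{equation}\label{cavi}
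V^t=\bigl(\sigma^{-2}X^TX+\diag(\gamma^t)^{-1}\bigr)^{-1},\quad
\mu^t=\sigma^{-2}V^tX^TY,\quad
\gamma_j^{t+1}=\psi\bigl((\mu_j^t)^2+V^t_{jj}\bigr).
\end{equation}
Here $1/\psi(v)$ is the mean of the density proportional to $\lambda^{1/2}e^{-v\lambda/2}\pi(\lambda)$. The function $\psi$ is continuous and strictly increasing. Integration by parts gives $1+\nu=v\,\mathbb E\lambda-2b_n\mathbb E[\lambda(\log L)'(b_n\lambda)]$, and so
\begin{equation}\label{sandwich}
v\le(1+\nu)\psi(v)\le v+2b_n,
\end{equation}
with equality on the right for the Student-$t$ prior.

\medskip\noindent{\bf Remark:} \citet{BSC} use the same update of $\mu$, but set $q(\beta_j\mid\lambda_j)=\mathcal N(\mu_j,\lambda_j^{-1})$. We use the standard product family because this tie inflates the variance. Their stationarity equation for the rate of $q(\lambda_j)$ implies that $d_j=\operatorname{Var}_q\beta_j$ satisfies $\|X_j\|^2d_j^2/\sigma^2+\nu d_j\ge\mu_j^2$. A coefficient of order one therefore receives a variance of order at least $n^{-1/2}$, instead of $n^{-1}$.

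\section{THEORETICAL RESULTS}
Define
\[
\tau=\frac{\nu p}{n},\qquad \vartheta_n=\sigma\sqrt{\frac{\tau}{n}},\qquad
T_n=1+\Bigl\lceil\frac{(2K+5)\log p}{\log(1+\nu)}\Bigr\rceil .
\]
\begin{cond}\label{c4}
$\nu=O(1)$, $\ \tau\ge(2+c_0)(1+\nu)\log(p/s)$, and $b_n\le\sigma^2p^{-K-7}$.
\end{cond}
The lower bound on $\tau$ places $\vartheta_n$ above the noise. Polynomially small scales are also used by \citet{SL} and \citet{BSC}. Our main theorem identifies $\vartheta_n$ as the threshold of the algorithm.

\begin{thm}\label{main}
Assume Conditions \ref{c1}--\ref{c3} and \ref{c4}, and let $\nu\log p\to0$. Put
\[
H(x)=\sum_j(\beta_j^0)^2\,1\{(\beta_j^0)^2\le x\vartheta_n^2\}.
\]
For every fixed $\varepsilon\in(0,1)$, w.h.p., simultaneously for all $t\ge T_n$,
\[
H(1-\varepsilon)-\varepsilon s\vartheta_n^2\le\|\mu^t-\beta^0\|_2^2\le\mathbb E_{q_t}\|\beta-\beta^0\|_2^2\le H(1+\varepsilon)+\varepsilon s\vartheta_n^2 .
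\]
The same lower and upper bounds hold for $\|X(\mu^t-\beta^0)\|_2^2/n$.
\end{thm}

Placing the threshold at the noise level gives an optimal procedure. Let $\hat\xi^t$ be the set of $j$ whose central $1-\alpha$ credible interval under $q_t$ excludes zero, with $\alpha\in(0,1)$ fixed.

\begin{cor}\label{opt}
Assume Conditions \ref{c1}--\ref{c3}, $p\succ n\log^2p$ and $b_n\le\sigma^2p^{-K-7}$. Fix $c>0$ and take
\[
\nu=(2+c)\,\frac np\,\log\frac ps .
\]
Then $T_n=O(p/n)$, and the following hold.
\begin{enumerate}
\item[(a)] W.h.p., $\sup_{t\ge T_n}\mathbb E_{q_t}\|\beta-\beta^0\|_2^2\le(2+2c)\sigma^2s\log(p/s)/n$.
\item[(b)] If $|\xi^0|=s$ and $\min_{j\in\xi^0}|\beta^0_j|\ge(1+c)\vartheta_n$, then w.h.p.\ $\sup_{t\ge T_n}|\hat\xi^t\triangle\xi^0|=o(s)$.
\item[(c)] If in addition $s\log^2p\prec n$, then at any nonrandom time $t\ge T_n$ the expected fraction of nonzero coefficients covered by their intervals tends to $1-\alpha$.
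\end{enumerate}
\end{cor}

\noindent{\bf Remark:} The constant $2$ is optimal. For Gaussian designs with $s/p\to0$ and $s\log p\prec n$, no estimator keeps its squared error below $(2-\varepsilon)\sigma^2s\log(p/s)/n$ w.h.p.\ uniformly over $s$-sparse vectors \citep{SC}. If $s$ is unknown, one may replace $\log(p/s)$ by $\log p$ in $\nu$. By Theorem \ref{main}, this multiplies the bound in (a) by at most $1/c_0$.

\medskip
The next theorem shows that the customary priors fail from a flat start.

\begin{thm}\label{fail}
Assume Conditions \ref{c1}--\ref{c3}, and fix $\nu>0$ and $\varepsilon\in(0,1)$.
\begin{enumerate}
\item[(a)] If Condition \ref{c4} holds and $\|\beta^0\|_\infty^2\le(1-\varepsilon)\vartheta_n^2/(1+\nu)$, then w.h.p.
\[
\inf_{t\ge T_n}\|\mu^t-\beta^0\|_2^2\ge\|\beta^0\|_2^2-o(s\vartheta_n^2).
\]
\item[(b)] Let the prior be Student-$t$, $p\succ n^2$ and $\|\beta^0\|_2=O(\sigma)$. Then w.h.p.\ $\|\mu^t\|_2^2\le C\sigma^2n/p$, simultaneously for all $t\ge0$ and all scales $b_n>0$.
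\end{enumerate}
\end{thm}

\noindent{\bf Remark:} For the horseshoe, (a) says that coefficients nearly as large as $\sigma\sqrt{p/2}/n$ are lost. With $s$ of them, the loss exceeds the minimax rate by a factor of order at least $p/(n\log p)$. In (b), a coefficient of $\sqrt n$ standard errors is estimated as zero under every scale. Neither statement concerns a start supplied by another method, such as the Lasso.

\medskip
Theorem \ref{main} cannot be obtained by showing that CAVI nearly maximizes the ELBO.

\begin{prop}\label{global}
In the setting of Theorem \ref{main}, let $X$ be Gaussian and let the prior be Student-$t$ with $\log(\sigma^2/b_n)=O(\log p)$. Then the mean $\hat\mu$ of any global maximizer of the ELBO satisfies $\|X(\hat\mu-\beta^0)\|_2^2/(n\sigma^2)\to1$ in probability.
\end{prop}

\section{IMPLEMENTATION}
\subsection{Cost of the Updates}
With $\Sigma=\sigma^2I+X\diag(\gamma)X^T$, the Woodbury identity gives $\mu_j=\gamma_jX_j^T\Sigma^{-1}Y$ and $V_{jj}=\gamma_j-\gamma_j^2X_j^T\Sigma^{-1}X_j$. One Student-$t$ iteration thus costs $O(n^2p)$ arithmetic operations. The whole run in Corollary \ref{opt} costs $O(np^2)$, the same order as forming $X^TX$ directly.

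\subsection{Origin of the Threshold}
The following heuristic guides the proof. Measure coefficients in standard errors and put $m=p/n$. Most precisions $1/\gamma_j$ stay near a common level $\ell_t$, which grows by a factor of about $1+\nu$ per step. These coordinates act as extra noise of variance $m/\ell_t$. A coefficient of size $\theta$ therefore lowers its precision, relative to $\ell_t$, by about $\theta^2\ell_t/(\ell_t+m)^2$ per step. The total is
\[
\theta^2\sum_t\frac{\ell_t}{(\ell_t+m)^2}\approx\frac{\theta^2}{\nu}\int_0^\infty\frac{d\ell}{(\ell+m)^2}=\frac{\theta^2}{\tau},
\]
and the coefficient enters the model when this exceeds one. CAVI thus carries its own continuation scheme, of the kind imposed by hand in reweighted least squares \citep{CY} and iterative thresholding \citep{Nd}. A related implicit regularization is known for gradient descent \citep{VKR}.

\section{DISCUSSION}
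For CAVI from a flat start, the tail index acts as the regularization parameter, and the minimax choice is of order $(n/p)\log(p/s)$. Our results describe the frequentist behavior of the computed distribution. They do not say that it is close to the exact posterior. We have not treated thresholds below the noise level, unknown $\sigma$, correlated designs, or a diagonal covariance for $q(\beta)$.

\newpage
\begin{center}\textbf{\LARGE APPENDIX}\end{center}
\appendix
\section{DETAILED PROOFS}
Lemmas \ref{decouple} and \ref{scalar} reduce the iteration to scalar recursions. Lemmas \ref{compare} and \ref{pure} control its dependence on the noise. Lemmas \ref{boot} and \ref{capture} follow it through the period in which coefficients are selected, and Lemma \ref{energy} shows that the outcome is permanent.

\paragraph{Normalization}
Put $A=X/\sqrt n$, with columns $a_j$, and $y=Y/\sigma$, $\theta=\sqrt n\beta^0/\sigma$, so that $y=A\theta+\noise$. Multiply $\mu$ by $\sqrt n/\sigma$ and multiply $V,\gamma,b_n$ by $n/\sigma^2$, writing $b$ for the last. Then \eqref{cavi} and \eqref{sandwich} keep their form, with $\sigma=1$. Let
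\[
m=p/n,\qquad \delta=\sqrt{s\log p/n}\to0,\qquad Z=A^T\noise .
\]
Except in the proof of Theorem \ref{fail}(b) we assume Condition \ref{c4}, so $\tau=\nu m\ge c\log p$ and $m\to\infty$. Fix $\eta\in(0,\varepsilon/4)$ with $(1-2\eta)(2+c_0)>2$, and define the weak coordinates
\[
\cW=\{j:(1+\nu)(\theta_j+Z_j)^2\le(1-2\eta)\tau\}.
\]
Constants may depend on $\eta$, $\varepsilon$ and the constants in the conditions. Each $o(1)$ is bounded by a deterministic null sequence, uniformly in time and coordinates. Unmarked norms are Euclidean or spectral.

The singular value bounds of \citet[Theorem 5.39]{Ver} and a union bound over $J$ give, w.h.p.,
\begin{equation}\label{design}
\max_{|J|\le3s}\|A_J^TA_J-I\|\le C\delta,\quad \|AA^T/m-I\|=o(1),\quad
\|A_J\|^2\le C+\frac{C|J|}{n}\log\frac{ep}{|J|}\ \text{ for all }J.
\end{equation}
Splitting the entries of a vector $d$ at the level $(\|d\|^2/p)^{1/4}$ then shows that
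\begin{equation}\label{ui}
\|d\|_\infty=O(1),\ \ \|d\|^2=o(p)\quad\Longrightarrow\quad\|A\diag(d)A^T\|=o(m).
\end{equation}
Given such an $A$, Gaussian tail bounds and Markov's inequality give, w.h.p.,
\begin{equation}\label{noise}
\|\noise\|^2\le2n,\quad\|Z\|_\infty\le C_1\sqrt\tau,\quad\|Z_{\xi^0}\|^2=o(s\tau),\quad|(\xi^0\cup\cW)^c|=o(s).
\end{equation}
Indeed, the last count has mean at most $2p(s/p)^{1+c}$. We work on these events.

\paragraph{The recursion}
We use the leave-one-out quantities of \citet{TF}. From now on $\lambda_j=1/\gamma_j$, and
\[
\Sigma=I+A\diag(\gamma)A^T,\quad u=\Sigma^{-1}y,\quad Q=A^Tu,\quad S_j=a_j^T\Sigma^{-1}a_j,
\]
\[
\kappa_j=\frac{S_j}{1-\gamma_jS_j},\qquad z_j=\frac{Q_j}{S_j},\qquad w_j=\kappa_jz_j=\frac{Q_j}{1-\gamma_jS_j}.
\]
Then $\kappa_j=a_j^T(\Sigma-\gamma_ja_ja_j^T)^{-1}a_j\in(0,2]$, and
\[
\mu_j=\gamma_jQ_j=\frac{w_j}{\lambda_j+\kappa_j},\qquad V_{jj}=\gamma_j-\gamma_j^2S_j=\frac1{\lambda_j+\kappa_j}.
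\]
Let $v_j=\mu_j^2+V_{jj}$ and $\phi(x,w)=x^2/(x+w^2)$. By \eqref{sandwich},
\begin{equation}\label{rec}
\phi_j-2b\phi_j^2\le\frac{\lambda_j^{t+1}}{1+\nu}\le\phi_j,\qquad\phi_j=1/v_j^t=\phi(\lambda_j^t+\kappa_j^t,w_j^t).
\end{equation}
The function $\phi$ increases in $x$, decreases in $w^2$, and is $1$-Lipschitz in each of these. In particular $x-w^2\le\phi\le x$.

Define the baseline by
\[
\ell_0=\lambda^0_1\in[p^{-K-1},1/n],\qquad h_t=\frac{\ell_t}{\ell_t+m},\qquad\ell_{t+1}=(1+\nu)(\ell_t+h_t).
\]
Let $T$ be the first time that $\ell_T\ge p^{K+4}$. Then $T<T_n\le Cm$. Since $h_t/\ell_t=(1-h_t)/m$ and $h_{t+1}-h_t=m(\ell_{t+1}-\ell_t)/\{(\ell_t+m)(\ell_{t+1}+m)\}$, we have
\begin{equation}\label{sums}
\sum_{t\le T}\frac{h_t}{\ell_t}\le C,\qquad b\sum_{t\le T}\ell_t\le\frac Cp,\qquad
\frac{h_{t+1}-h_t}{\tau+1+\nu}\le\frac{h_t^2}{\ell_t}\le\frac{(1+\nu)(h_{t+1}-h_t)}{\tau}.
\end{equation}
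In particular $\sum_th_t^2/\ell_t\le(1+\nu)/\tau$. The coordinates that have \emph{escaped} by time $t$ form the set
\[
\cB_t=\{j:\lambda_j^r<\eta\ell_r\text{ for some }r\le t\}.
\]
Put $P=p^{K+2}$ and $g=1/(\eta\ell_T)$. For every $\gamma$ we have $Q_j^2\le2\|y\|^2\le P$, and so $(1+\nu)\gamma_j^{t+1}\le\gamma^t_j+P(\gamma_j^t)^2+2b$. As $Pg^2+2b\le\nu g$,
\begin{equation}\label{freeze}
j\notin\cB_T\quad\Longrightarrow\quad\gamma_j^t\le g\ \text{ for all }t\ge T.
\end{equation}

\begin{lem}\label{decouple}
Let $0<\gamma^\circ\le\gamma$ agree with $\gamma$ outside $J\supset\xi^0$, and write $\Sigma_\circ=\Sigma(\gamma^\circ)$. Suppose $h>0$ and that $\|A_J^TA_J-I\|$, $\|h\Sigma_\circ-I\|$ and $h\|\gamma^\circ\|_\infty$ are at most $\omega\le1/10$. Put $\tilde Z=h^{-1}A^T\Sigma_\circ^{-1}\noise$ and $R=\sum_j\theta_j^2/(1+h\gamma_j)$. Then $|\kappa_j/h-1|\le C\omega$ for $j\in J$, and
\[
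\|(z-\theta-\tilde Z)_J\|^2\le C\omega^2(R+\|\tilde Z_J\|^2),\qquad
\|u-\Sigma_\circ^{-1}\noise\|^2\le Ch^2(R+\|\tilde Z_J\|^2).
\]
\end{lem}
\begin{proof}
Write $h(A_J^T\Sigma_\circ^{-1}A_J)^{-1}=I+E$, so that $\|E\|\le3\omega$. Let $W=h\diag(\gamma-\gamma^\circ)_J$ and $x=Q_J/h$. The Woodbury identity gives
\[
A_J^T\Sigma^{-1}A_J=h(I+E+W)^{-1},\qquad(I+E+W)x=\theta_J+(I+E)\tilde Z_J .
\]
Multiplying the second identity by $(I+W)^{-1}$ yields $\|x\|^2\le C(R+\|\tilde Z_J\|^2)$. The first identity and the Loewner order give $|h/S_j-1-W_{jj}|\le3\omega$. This proves the claim on $\kappa_j$, because $1/\kappa_j=1/S_j-\gamma_j$. It also gives
\[
z_j=(1+W_{jj})x_j+O(\omega)x_j=\theta_j+\tilde Z_j+\{E(\tilde Z_J-x)\}_j+O(\omega)x_j .
\]
Finally, $\Sigma_\circ u-\noise=A_J(\theta_J-Wx)=A_J(I+E)(x-\tilde Z_J)$.
\end{proof}

The next lemma concerns a single coordinate, so we drop the index $j$.

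\begin{lem}\label{scalar}
For every $D\ge1$ there is $K_D$ with the following property. Let $N\le1/\nu$ be an integer. For $t_0\le t<t_1$, suppose $\lambda^{t+1}\le(1+\nu)\phi(\lambda^t+\kappa^t,\kappa^tz^t)$ and $h/D\le\kappa^t\le Dh$. Suppose also
\[
h^2\theta^2\ge K_D(h+\lambda^{t_0}/N),\qquad N\ge K_D\log(2+\lambda^{t_0}/h).
\]
Call step $t$ \emph{bad} if $|z^t|<|\theta|/2$, and let $k$ count the bad steps in $[t_0,t_1)$. Then every set $I\subset[t_0+N,t_1]$ of at most $N$ times satisfies
\[
\sum_{t\in I}\frac{h\theta^2}{1+h/\lambda^t}\le K_D(N+kh\theta^2).
\]
\end{lem}
\begin{proof}
By scaling take $h=1$. We may assume $k\le N/100$, since otherwise the claim is trivial. Put $a=\theta^2/(4D^2)$, $x=\lambda+D$, $\Psi(x)=x/a+\log x$ and $U=\{\Psi(x)-\Psi(4D)\}_+$. For large $K_D$ we have $\nu\le1/8$, $a\ge128D$ and $U_{t_0}\le N/100$. As long as $U\le3N/100$, we have $\nu x\le(x\wedge a)/8$. There are then three kinds of step.

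A bad step gives $x'\le x+\nu x+D$, so it raises $U$ by at most $2$. Any other step gives $x'\le D+(1+\nu)x^2/(x+a)$. If $x\ge8D$, this is at most $x-(x\wedge a)/4$, so $U$ falls by at least $1/4$. If $x<8D$, call the step \emph{settled}; then $\theta^2\lambda'\le512D^4$ and $U'=0$.

Hence $U\le3N/100$ throughout. At most $k+4(U_{t_0}+2k)\le13N/100$ steps precede the first settled step, and at most $9k$ later steps are unsettled. A term of the sum is at most $512D^4$ if the preceding step is settled, and at most $\theta^2$ otherwise.
\end{proof}

\paragraph{Comparing trajectories}
Let $\mathcal K_t=[\eta\ell_t,2\ell_t]$. Fix $t$, drop it from the notation, and take $\lambda,\bar\lambda\in\mathcal K^p$ with $\Delta=\|\lambda-\bar\lambda\|/\ell$. Barred quantities are computed from $\bar\lambda$ and a possibly different response. We have $\|\Sigma^{-1}\|\le3h$, $\gamma_jS_j\le C/m$ and $\|\gamma-\bar\gamma\|\le C\Delta/\ell$. We need four estimates.

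First, with $M=A^T\Sigma^{-1}A$, the resolvent identity gives $S-\bar S=(M\circ\bar M)(\bar\gamma-\gamma)$. Schur's inequality $\|M\circ\bar M\|\le\max_jM_{jj}\|\bar M\|\le Ch^2m$ yields
\begin{equation}\label{e1}
\|S-\bar S\|\le Ch\Delta .
\end{equation}
Second, the formulas for $\kappa$ and $w$ show that $\|S-\bar S\|\le Ch(\Delta+a)$, for some $a\ge0$, implies
\begin{equation}\label{e2}
\|\kappa-\bar\kappa\|\le Ch(\Delta+a),\qquad\|w-\bar w\|\le C\sqrt m\,\|u-\bar u\|+C\|\bar Q\|_\infty(\Delta+a)/m .
\end{equation}
This step is coordinatewise, so it also holds on any subset of coordinates where both precisions lie in $\mathcal K$ and $S_j,\bar S_j\le Ch$.

Third, suppose $\|e\|^2\le2n$ and $\bar Q=A^T\bar\Sigma^{-1}e$ satisfies $\|\bar Q\|_\infty\le Ch\sqrt\tau$. Since $\|\bar Q\|^2\le Cph^2$, we can apply \eqref{ui} to $d_j=\bar Q_j^2/(h^2\tau)$ and get $\|A\diag(\bar Q)\|=o(h\sqrt{m\tau})$. Therefore
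\begin{equation}\label{e3}
\|(\Sigma^{-1}-\bar\Sigma^{-1})e\|=\|\Sigma^{-1}A\diag(\bar Q)(\bar\gamma-\gamma)\|\le o(1)\,h(1-h)\sqrt{\tau/m}\,\Delta .
\end{equation}
Fourth, $h\Sigma-I=(1-h)\{A\diag(\ell\gamma)A^T/m-I\}$, so by \eqref{design} and \eqref{ui},
\begin{equation}\label{e4}
\|\lambda/\ell-\mathbf 1\|^2=o(p)\quad\Longrightarrow\quad\|h\Sigma-I\|\le o(1)(1-h).
\end{equation}

Let $\Pi_t$ be the projection onto $\mathcal K_t$, and consider the clipped recursion
\begin{equation}\label{clip}
\lambda^0_j=\ell_0,\qquad\lambda_j^{r+1}=\Pi_{r+1}\bigl[(1+\nu)\phi(\lambda_j^r+\kappa_j^r,w_j^r)\bigr].
\end{equation}

\begin{lem}\label{compare}
Let $t\le T$. Let $\lambda^r,\bar\lambda^r\in\mathcal K_r^p$, $r\le t$, satisfy \eqref{clip} outside a set $B$, with arbitrary inputs $(\kappa^r,w^r)$ and $(\bar\kappa^r,\bar w^r)$, where $\kappa^r,\bar\kappa^r\ge0$. Suppose $\|\bar w^r\|_\infty\le Ch_r\sqrt\tau$ and $\|(\kappa^r-\bar\kappa^r)_{B^c}\|\le Ch_r(\Delta_r+a)$ for $r<t$. Then
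\[
\Delta_t^2\le C\Bigl(a^2+|B|+\sum_{r<t}\|(w^r-\bar w^r)_{B^c}\|^2/\ell_r\Bigr).
\]
If \eqref{clip} holds only up to errors $Cb\ell_r^2$, the same is true with an additional $O(1)$.
\end{lem}
\begin{proof}
For $j\notin B$ let $d_j=|\lambda_j^t-\bar\lambda_j^t|/\ell_t\le2$ and $D_j=\sum_{r<t}(w_j^r-\bar w_j^r)^2/\ell_r$. The Lipschitz property of $\phi$ and $\ell_{r+1}\ge(1+\nu)\ell_r$ give
\[
d_j\le\sum_{r<t}\frac{|\kappa_j^r-\bar\kappa_j^r|+|(w_j^r)^2-(\bar w_j^r)^2|}{\ell_r}
\le\sum_{r<t}\frac{|\kappa_j^r-\bar\kappa_j^r|}{\ell_r}+C\sqrt{D_j}+D_j,
\]
where we used Cauchy--Schwarz and \eqref{sums}. Since $d_j\le2$, the term $D_j$ can be replaced by $2\sqrt{D_j}$. Take norms and apply Gr\"onwall's inequality with $\sum h_r/\ell_r\le C$. The errors add at most $C/p$ to each $d_j$.
\end{proof}

The \emph{noise trajectory} with response $e$ is \eqref{clip} with $\kappa^r,w^r$ computed from $\lambda^r$ and $y=e$. After the next lemma, bars will always refer to the noise trajectory with response $\noise$, and we work on the event that it describes.

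\begin{lem}\label{pure}
W.h.p., the noise trajectory with response $\noise$ satisfies, for all $t\le T$,
\[
\|\bar\lambda^t/\ell_t-\mathbf 1\|^2=o(p),\qquad\|\bar Q^t/h_t-Z\|_\infty=o(\sqrt\tau).
\]
\end{lem}
\begin{proof}
Take any $e$ with $\|e\|^2\le2n$. The baseline satisfies \eqref{clip} with inputs $(h_r,0)$, and the true $\kappa_j$ at $\lambda=\ell_r\mathbf 1$ is $(1+o(1))h_r$. By \eqref{e1} and \eqref{e2}, Lemma \ref{compare} applies to the noise trajectory and the baseline with $a=o(\sqrt p)$. Since $\|w^r\|^2\le Cph_r^2$, it gives $\Delta_t^2\le o(p)+Cp/\tau=o(p)$. This proves the first claim, and \eqref{e4} applies for every such $e$.

Let $u^t(e)$ be the vector $u$ of this trajectory and put $G_t(e)=u^t(e)/h_t-e$. The precisions are even in $e$, so $G_t$ is odd. Define the symmetric set
\[
\mathcal G=\Bigl\{e:\ \|e\|^2\le2n,\ \|A^Te\|_\infty\le C_1\sqrt\tau,\ \max_{t\le T}\|A^TG_t(e)\|_\infty\le\sqrt\tau\Bigr\}.
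\]
Compare the trajectories of $e$ and $\bar e\in\mathcal G$. By \eqref{e1}--\eqref{e3},
\[
\|w^r-\bar w^r\|^2\le Cmh_r^2\|e-\bar e\|^2+o(1)h_r^2\tau\Delta_r^2 .
\]
Lemma \ref{compare} with $a=0$ gives $\max_t\Delta_t^2\le C(m/\tau)\|e-\bar e\|^2+o(1)\max_t\Delta_t^2$, and the last term can be absorbed. Then \eqref{e3} and \eqref{e4} give a deterministic $\rho_n\to0$ such that
\begin{equation}\label{lip}
|a_j^TG_t(e)-a_j^TG_t(\bar e)|\le\rho_n\|e-\bar e\|\qquad(\|e\|^2\le2n,\ \bar e\in\mathcal G).
\end{equation}

Extend $a_j^TG_t$ from $\mathcal G$ to a $\rho_n$-Lipschitz function on $\mathbb R^n$, and let $F_{jt}$ be its odd part. Then $F_{jt}=a_j^TG_t$ on $\mathcal G$, and $F_{jt}(x\noise)$ has mean zero given $A$. By Gaussian concentration and a union bound, w.h.p.\ $|F_{jt}(x\noise)|\le C\rho_n\sqrt{\log p}$ for all $j$, all $t\le T$ and all $x\in\{0,1/n,\dots,1\}$.

Now $0\in\mathcal G$. If $x\noise\in\mathcal G$ for a grid point $x<1$, then \eqref{lip} gives
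\[
|a_j^TG_t((x+1/n)\noise)|\le C\rho_n\sqrt{\log p}+\rho_n\sqrt{2/n}=o(\sqrt\tau),
\]
so $(x+1/n)\noise\in\mathcal G$. Induction up to $x=1$ proves the second claim.
\end{proof}

We return to the actual iteration. Let $R_t=\sum_j\theta_j^2/(1+h_t\gamma_j^t)$. When $\nu\log p\to0$, put $N=\lfloor1/\nu\rfloor$ and divide time into blocks $I_i=[iN,(i+1)N)$. Over one block $\ell_t$ grows by a factor between $2$ and $3$. Let $T_1$ be the first multiple of $N$ with $\ell_{T_1}\ge m\delta^{-3}$; then $T_1+N\le T$.

\begin{lem}\label{boot}
Suppose either (I) $\|\theta\|_\infty^2\le\tau$ and $t\le T$, or (II) $\nu\log p\to0$ and $t\le T_1+N$. Then:
\begin{enumerate}
\item[(a)] $\lambda_j^t\le(1+o(1))\ell_t$ for all $j$. All but $o(s)$ of the $j\in\cW$ satisfy $\lambda_j^r\ge\frac32\eta\ell_r$ for all $r\le t$.
\item[(b)] $\kappa_j^t=(1+o(1))h_t$ for all $j$, and $z^t=\theta+\bar Q^t/h_t+\zeta^t$, where
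\[
\max_{|F|\le s}\|\zeta_F^t\|^2\le C\omega_t^2(R_t+s\tau),\qquad\omega_t=C\delta+o(1)(1-h_t).
\]
\item[(c)] $\sum_{r<t}h_r^2R_r/\ell_r\le Cs$. In case (II), also $\mathcal R_i:=N^{-1}\sum_{r\in I_i,\,r<t}h_rR_r\le Cs\tau$ for all $i$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $\lambda^{\circ,r}=\lambda^r\vee\eta\ell_r$ and $\Delta_r=\|\lambda^{\circ,r}-\bar\lambda^r\|/\ell_r$. We show by induction that
\begin{equation}\label{hyp}
|\cB_r\setminus\xi^0|\le s,\qquad\max_j\lambda_j^r\le2\ell_r,\qquad\Delta_r^2\le C_*ms .
\end{equation}
The constant $C_*$ is chosen at the end. It affects the $o(1)$ terms below, but no other constant. The claim is trivial at $r=0$. Assume it for all $r<t$.

\emph{Step 1: \eqref{hyp} at time $r$ implies (b) at time $r$.} Since $ms=o(p)$, Lemma \ref{pure} and \eqref{e4} give $\|h_r\Sigma_\circ-I\|\le\omega_r$. Also $h_r\|\gamma^\circ\|_\infty\le(1-h_r)/(\eta m)\le\omega_r$, and \eqref{e3} gives $\|\Sigma_\circ^{-1}\noise-\bar u^r\|\le h_r\omega_r\sqrt{s\tau}$. So for $J=\xi^0\cup\cB_r\cup F$,
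\[
\|(\tilde Z-\bar Q^r/h_r)_J\|\le2\omega_r\sqrt{s\tau},\qquad\|\tilde Z_J\|^2\le Cs\tau .
\]
Lemma \ref{decouple} now gives (b), together with
\begin{equation}\label{ures}
\|u^r-\bar u^r\|^2\le Ch_r^2(R_r+s\tau).
\end{equation}

\emph{Step 2: proof of (c).} In case (I), use $R_r\le s\tau$ and \eqref{sums}. In case (II), let $i_0=O(\log p)$ be the first index with $\ell_{i_0N}\ge m$. Condition \ref{c3} gives $\ell_0\theta_j^2\le1$, so $\mathcal R_0\le3s/m$.

For $1\le i\le i_0$, take $t_0=(i-1)N$, $h=h_{t_0}$ and $D=10$ in Lemma \ref{scalar}. We have $\lambda_j^{t_0}\le4hm$ and $N\succ\log p$. The lemma therefore applies to every $j$ with $h\theta_j^2\ge K'\tau$, for a large constant $K'$. For these $j$ we have $|\bar Q_j^r/h_r|\le|\theta_j|/4$, so a bad step forces $|\zeta_j^r|\ge|\theta_j|/4$. Summing over $j$ and using (b),
\[
\mathcal R_i\le C\sum_jh\theta_j^2\,1\{h\theta_j^2<K'\tau\}+Cs+o(1)(\mathcal R_{i-1}+\mathcal R_i+hs\tau).
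\]
In this range $h\le1$ grows geometrically with $i$. Summing over $i$ and using $i_0\le C\tau$ gives $\sum_{i\le i_0}\mathcal R_i\le Cs\tau$.

Beyond $i_0$, the number $1-h_{iN}$ decays geometrically, and only $O(\log(1/\delta))$ blocks precede $T_1+N$. Hence, summing over these blocks,
\begin{equation}\label{omega}
\sum_{i\ge i_0}\max_{r\in I_i}\omega_r^2\le C\delta^2\log(1/\delta)+o(1)=o(1).
\end{equation}
For $i>i_0$ apply Lemma \ref{scalar} in the same way, now always from $t_0=i_0N$. This gives
\[
\mathcal R_i\le Cs\tau+\frac CN\sum_{t_0\le r<t}\omega_r^2(R_r+s\tau)\le Cs\tau+o(1)\max_{i'}\mathcal R_{i'},
\]
so $\max_i\mathcal R_i\le Cs\tau$. Finally, $\sum_{r<t}h_r^2R_r/\ell_r\le(N/m)\sum_i(1-h_{iN})\mathcal R_i\le Cs$.

\emph{Step 3: proof of (a).} By (b) and \eqref{sums}, $\sum_{r<t}|\kappa_j^r-h_r|/\ell_r=o(1)$. Comparing \eqref{rec} with the baseline gives, for $t'\le t$,
\begin{equation}\label{budget}
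1-o(1)-\sum_{r<t'}\frac{(w_j^r)^2}{\ell_r}\le\frac{\lambda_j^{t'}}{\ell_{t'}}\le1+o(1).
\end{equation}
Put $E_j=\sum_{r<t}h_r^2(\zeta_j^r)^2/\ell_r$. For $j\in\cW$, Lemma \ref{pure}, \eqref{sums} and Minkowski's inequality bound the sum in \eqref{budget} by $(1+o(1))(\sqrt{1-2\eta}+\sqrt{E_j})^2$. So $\lambda_j^{t'}<\frac32\eta\ell_{t'}$ forces $E_j\ge c$. By (b) and (c), $\sum_{j\in F}E_j=o(s)$ whenever $|F|\le s$. Hence only $o(s)$ coordinates have $E_j\ge c$. This proves (a). With \eqref{noise}, it also proves the first two parts of \eqref{hyp} at time $t$.

\emph{Step 4: the bound on $\Delta_t$.} At each $r<t$, the matrix $\Sigma_\circ^{-1}-\Sigma^{-1}$ is positive semidefinite, with rank at most $2s$ and norm at most $3h_r$. Thus $0\le S_j^\circ-S_j\le Ch_r$ and $\sum_j(S_j^\circ-S_j)\le Ch_rms$. With \eqref{e1}, this gives $\|S-\bar S\|\le Ch_r(\Delta_r+\sqrt{ms})$. Outside $\cB_t$, \eqref{e2} and \eqref{ures} then give
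\[
\|(\kappa^r-\bar\kappa^r)_{\cB_t^c}\|\le Ch_r(\Delta_r+\sqrt{ms}),\qquad\|(w^r-\bar w^r)_{\cB_t^c}\|^2\le Cmh_r^2(R_r+s\tau).
\]
These coordinates obey \eqref{clip} up to errors $Cb\ell_r^2$. Lemma \ref{compare} and (c) yield $\Delta_t^2\le Cms$. Taking $C_*$ to be this constant closes the induction.
\end{proof}

Part (a) says that coefficients below the threshold do not escape. We now show that those above it are fitted. Let $\mathcal S=\{j:\theta_j^2>(1+\varepsilon)\tau\}$.

\begin{lem}\label{capture}
If $\nu\log p\to0$, there is a time $t_*\in(T_1,T_1+N)$ such that $\sum_{j\in\mathcal S}\theta_j^2/(1+\gamma_j^t)=o(s\tau)$ for both $t=t_*-1$ and $t=t_*$.
\end{lem}
\begin{proof}
Choose constants $M>1$ and $\varepsilon_1\in(0,1/2)$ such that
\[
\chi:=(1-\varepsilon_1)^2(1+\varepsilon)\frac{M-1}{M+1}>1 .
\]
Let $t_a$ and $t_b$ be the first times at which $\ell_t\ge m/M$ and $\ell_t\ge Mm$. Let $k_j$ count the $r\in[t_a,T_1+N)$ with $|z_j^r|<(1-\varepsilon_1)|\theta_j|$.

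Discard the $j\in\mathcal S$ with $|Z_j|\ge\varepsilon_1|\theta_j|/3$. By \eqref{noise}, their $\theta_j^2$ sum to $o(s\tau)$. For the others, each step counted by $k_j$ has $|\zeta_j^r|\ge\varepsilon_1|\theta_j|/3$. Lemma \ref{boot}(b,c) and \eqref{omega} therefore give
\begin{equation}\label{kj}
\sum_j\theta_j^2\,\frac{k_j}N\le\frac CN\sum_{t_a\le r<T_1+N}\omega_r^2(R_r+s\tau)\le\rho_n^2s\tau
\end{equation}
for some $\rho_n\to0$. Discard also the $j$ with $k_j>\rho_nN$, whose $\theta_j^2$ sum to at most $\rho_ns\tau$.

Let $D=2(M+1)$. We claim that each remaining $j$ has a time $t_0\in[t_a,t_b]$ with $\lambda_j^{t_0}\le N\theta_j^2/(2K_D)$. Otherwise $\theta_j^2=o(\lambda_j^r)$ throughout this interval. By \eqref{rec} and the monotonicity of $\phi$, every step there that is not counted by $k_j$ satisfies
\[
\frac{\lambda_j^{r+1}}{\ell_{r+1}}\le\frac{\lambda_j^r}{\ell_r}+\frac2m-(1-o(1))(1-\varepsilon_1)^2\theta_j^2\,\frac{h_r^2}{\ell_r}.
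\]
The counted steps satisfy this without the last term. We have $(t_b-t_a)/m=O(1/\tau)$. By \eqref{sums}, the sum of $h_r^2/\ell_r$ over the uncounted steps is at least
\[
\frac{h_{t_b}-h_{t_a}}{\tau+1+\nu}-\frac{k_j}m=\frac1\tau\Bigl(\frac{M-1}{M+1}-o(1)\Bigr).
\]
Thus $\lambda_j^{t_b}/\ell_{t_b}\le1-\chi+o(1)<0$, a contradiction.

Apply Lemma \ref{scalar} from this $t_0$, with $h=1$ and $I=[T_1,T_1+N)$. Note that $T_1\ge t_b+N$ because $\delta\to0$. By \eqref{kj}, the average of $\sum_{j\in\mathcal S}\theta_j^2/(1+\gamma_j^t)$ over $t\in I$ is $O(s)+o(s\tau)=o(s\tau)$. Markov's inequality gives two consecutive times as required.
\end{proof}

\begin{lem}\label{energy}
Let $\nu\log p\to0$ and $R(\gamma)=\sum_j\theta_j^2/(1+\gamma_j)$. Then $|\cB_T\cap\cW|=o(s)$, and for all $t\ge T$,
\[
R(\gamma^t)\le\sum_{j\notin\mathcal S}\theta_j^2+o(s\tau).
\]
\end{lem}
\begin{proof}
Let $\cL(\gamma)=y^T\Sigma^{-1}y+\log\det\Sigma$. Then $\|u\|^2\le\cL$ and $\partial_j\cL=S_j-Q_j^2\ge-P$. We show that $\cL$ can barely increase after time $t_*$, and that $\cL$ controls $R$.

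\emph{Step 1: an expansion.} Suppose $J\supset\xi^0$, $|J\setminus\xi^0|=o(s)$, and $\gamma_j\le C\delta^3/m$ outside $J$. Let $\Gamma=\diag(\gamma_J)$ and $\Sigma_J=I+A_J\Gamma A_J^T$, so that $\Sigma_J\preceq\Sigma\preceq(1+C\delta^3)\Sigma_J$. With $G=A_J^TA_J$ and $\hat\theta=\theta_J+G^{-1}Z_J$,
\[
y^T\Sigma_J^{-1}y=\|\noise\|^2-Z_J^TG^{-1}Z_J+\hat\theta^T(G^{-1}+\Gamma)^{-1}\hat\theta .
\]
Since $\|G-I\|\le C\delta$, $\|Z_J\|^2=o(s\tau)$ and $n\delta^3=o(s\tau)$, we obtain
\begin{equation}\label{expand}
\cL(\gamma)=\|\noise\|^2+(1+o(1))R(\gamma)+\sum_{j\in J}\log(1+\gamma_j)+o(s\tau).
\end{equation}
By Lemma \ref{capture}, $R(\gamma^t)\le\sum_{j\notin\mathcal S}\theta_j^2+o(s\tau)\le Cs\tau$ for $t\in\{t_*-1,t_*\}$. With $z=z^{t_*-1}$, Lemma \ref{boot}(b) gives $\|(z-\theta)_F\|^2\le Cs\tau$ for $|F|\le2s$. The update gives $1+\gamma_j^{t_*}\le C(1+\theta_j^2)(1+(z_j-\theta_j)^2)$. Using $\log(1+x^2)\le|x|$, we get
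\begin{equation}\label{logs}
\max_j\gamma_j^{t_*}\le p^C,\qquad\sum_{j\in J}\log(1+\gamma_j^{t_*})\le\sum_j\log(1+\theta_j^2)+Cs\sqrt\tau .
\end{equation}
In particular, taking $J=\xi^0\cup\cB_{t_*}$ shows that $n+\cL(\gamma^{t_*})\le C_2(n+s\tau)$.

\emph{Step 2: a descent inequality.} The EM inequality, which is Jensen's inequality under $\mathcal N(\mu,V)$, states that for every $\tilde\gamma>0$,
\begin{equation}\label{em}
\cL(\tilde\gamma)-\cL(\gamma)\le\sum_j\int_{\gamma_j}^{\tilde\gamma_j}d_j(x)\,dx,\qquad d_j(x)=\frac{x-v_j}{x^2}.
\end{equation}
On the range of $\psi$, define $f$ by $f'(x)=(\psi^{-1}(x)-x)/x^2$ and $f(x_*)=0$, where $x_*=1/(2\ell_T)$. By \eqref{sandwich}, $x_*$ lies in this range and $0\le f'(x)\le\nu/x$ for $x\ge x_*$. The function $d_j+f'$ has the sign of $x-\gamma_j'$, where $\gamma_j'=\psi(v_j)$ is the updated value. So the $j$th term of \eqref{em} is at most $f(\gamma_j)-f(\gamma_j')$ if $\tilde\gamma_j=\gamma_j'$. It is at most $0$ if $\tilde\gamma_j=v_j$.

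\emph{Step 3: times $t_*\le t\le T$.} We have $\sum_{r\ge t_*}1/\ell_r\le C\delta^3/\tau$ and $\kappa_j\le2$, so \eqref{budget} remains valid up to $T$. In particular $\gamma_j^r\ge x_*$ for $r\le T$. Assume inductively that $\cL(\gamma^r)\le2C_2(n+s\tau)$ for $t_*\le r<t$. Until $j$ escapes we have $|w_j|\le2|Q_j|$, and for $|F|\le s$,
\[
\sum_{t_*\le r<t}\|Q_F^r\|^2/\ell_r\le C(n+s\tau)\delta^3/\tau=o(s).
\]
A coordinate with $\lambda_j^{t_*}\ge\frac32\eta\ell_{t_*}$ can escape only after $\sum_{r\ge t_*}(w_j^r)^2/\ell_r$ exceeds $\eta/3$. With Lemma \ref{boot}(a), this gives $|\cB_t\cap\cW|=o(s)$.

Put $J=\xi^0\cup\cB_t$ and $\mathcal E_r=n+\cL(\gamma^r)+\sum_{j\in J}f(\gamma_j^r)$. Split iteration $r<t$ into two moves. First update the coordinates in $J$ and move the others to $v_j$. By Step 2, this does not increase $\mathcal E$. Then move the others from $v_j$ to $\gamma_j^{r+1}$. Each moves by at most $\nu\gamma_j^{r+1}+2b\le C\nu/\ell_r$, so $\Sigma\succeq I$ changes by at most $C\nu m/\ell_r$ in norm. Therefore
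\[
\mathcal E_{r+1}\le(1+C\nu m/\ell_r)\mathcal E_r,\qquad\text{and so}\qquad\mathcal E_t\le(1+C\delta^3)\mathcal E_{t_*}.
\]
By \eqref{logs}, $\sum_{j\in J}f(\gamma_j^{t_*})\le Cs\nu\log p=o(s)$. This closes the induction. With $J=\xi^0\cup\cB_T$ from now on, it also gives
\begin{equation}\label{mid}
\cL(\gamma^T)+\sum_{j\in J}f(\gamma_j^T)\le\cL(\gamma^{t_*})+o(s\tau).
\end{equation}

\emph{Step 4: times $t\ge T$.} Let $\tilde f$ be a primitive of $f'\wedge P$. We claim that $\cL(\gamma^t)+\sum_j\tilde f(\gamma_j^t)$ is nonincreasing. For a coordinate that moves up, take $\tilde\gamma_j=\gamma_j'$ in \eqref{em}, and note that $d_j\le-f'\le-\tilde f'$ along the move.

For a coordinate that moves down, the set $\{d_j<-P\}$ is an interval $(0,x_j)$. We have $x_j\le\gamma_j$, because $d_j(\gamma_j)=\partial_j\cL$. Take $\tilde\gamma_j=\gamma_j'\vee x_j$ in \eqref{em}, and afterwards complete the move using $\partial_j\cL\ge-P$. The contribution of this coordinate is at most
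\[
\int_{\gamma_j'}^{\gamma_j}\{(-d_j)\wedge P\}\,dx\le\tilde f(\gamma_j)-\tilde f(\gamma_j').
\]
This proves the claim. Now $\tilde f(\gamma_j^T)-\tilde f(\gamma_j^t)$ is at most $Pg$ for $j\notin J$, and at most $f(\gamma_j^T)+Px_*$ for $j\in J$. Since $pPg=o(1)$, \eqref{mid} gives $\cL(\gamma^t)\le\cL(\gamma^{t_*})+o(s\tau)$.

\emph{Step 5: conclusion.} By \eqref{freeze}, the expansion \eqref{expand} applies with this $J$ at $t_*$ and at every $t\ge T$. Moreover,
\[
\sum_{j\in\xi^0}\log\frac{1+\theta_j^2}{1+\gamma_j}\le\sum_{j\in\xi^0}\log\Bigl(1+\frac{\theta_j^2}{1+\gamma_j}\Bigr)\le\sqrt{sR(\gamma)}=o(R(\gamma)+s\tau).
\]
Combining this with \eqref{logs} and Step 4 gives $(1-o(1))R(\gamma^t)\le R(\gamma^{t_*})+o(s\tau)$, which proves the lemma.
\end{proof}

\noindent{\bf Proof of Theorem \ref{main}}
\begin{proof}
Let $J=\xi^0\cup\cB_T$ and $t\ge T$. By Lemma \ref{energy}, $|J\setminus\xi^0|=o(s)$ and $R(\gamma^t)\le Cs\tau$. Apply Lemma \ref{decouple} with $\gamma^\circ=\gamma^t\wedge g$, $h=1$ and $\omega=C\delta$. Since $\|(\tilde Z-Z)_J\|\le Cmg\sqrt n=o(1)$, we get $\kappa_j=1+o(1)$ on $J$ and
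\begin{equation}\label{final}
\|(z^t-\theta-Z)_J\|^2\le C\delta^2s\tau+o(1).
\end{equation}
Hence $\|(z^t-\theta)_J\|^2=o(s\tau)$. On $J$ we have $\mu_j=z_j\kappa_j\gamma_j/(1+\kappa_j\gamma_j)$ and $V_{jj}\le2$. Outside $J$, \eqref{freeze} gives $\sum_{j\notin J}v_j\le(1+\nu)pg=O(p^{-3})$. Together with \eqref{design}, this shows that each of the three losses, after normalization, equals
\[
\sum_j\frac{\theta_j^2}{(1+\gamma_j^t)^2}+o(s\tau).
\]
The sum is at most $R(\gamma^t)$, so Lemma \ref{energy} gives the upper bound. By \eqref{noise} and $\eta<\varepsilon/4$, all but $o(s)$ of the $j\in\xi^0$ with $\theta_j^2\le(1-\varepsilon)\tau$ lie in $\cW$. All but $o(s)$ of these lie outside $\cB_T$ and so have $\gamma_j^t\le g$. This gives the lower bound.
\end{proof}

\noindent{\bf Proof of Corollary \ref{opt}}
\begin{proof}
We have $\nu\log p\to0$, and Condition \ref{c4} holds after decreasing $c_0$. Part (a) follows from $H(1+\varepsilon)\le(1+\varepsilon)s\vartheta_n^2$.

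For (b), take $\varepsilon<c$, so that $R(\gamma^t)=o(s\tau)$ for $t\ge T$. Then all but $o(s)$ of the $j\in\xi^0$ have $\gamma_j^t\ge1$ and $|z_j^t-\theta_j|\le|\theta_j|/2$. These satisfy $|\mu_j^t|\ge|\theta_j|/5\to\infty$ and $V_{jj}^t\le2$, so they are selected. Outside $J$ we have $\mu_j^2/V_{jj}\le2Pg\to0$, so no such coordinate is selected.

For (c), the previous argument at time $t-1\ge T$ gives $\gamma_j^t\ge\theta_j^2/50$ for all but $o(s)$ of the $j\in\xi^0$. Since $\delta^2\tau\to0$, \eqref{final} gives $\mu_j^t=\theta_j+Z_j+o(1)$ and $V^t_{jj}=1+o(1)$ for all but $o(s)$ of them. Given $A$, each $Z_j$ is $\mathcal N(0,1+o(1))$, and the claim follows.
\end{proof}

\noindent{\bf Proof of Theorem \ref{fail}}
\begin{proof}
(a) By \eqref{noise} and case (I) of Lemma \ref{boot}, all but $o(s)$ of the $j\in\xi^0$ lie in $\cW\setminus\cB_T$. By \eqref{freeze}, these have $|\mu_j^t|\le g\sqrt P=o(1)$ for all $t\ge T$.

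(b) Here $\|y\|^2+\log p=O(n)=o(m)$ w.h.p., and \eqref{design} still holds. Let $a=1/(1+\nu)$, $g_0=\gamma^0_1$, $g_\infty=2b/\nu$ and $g_t=a^tg_0+(1-a^t)g_\infty$. The update gives
\[
\gamma_j^t-g_t=\sum_{r<t}a^{t-r}(\gamma_j^r)^2\{(Q_j^r)^2-S_j^r\}.
\]
Suppose $\gamma_j^r\in[g_r/2,2g_r]$ for all $j$ and $r<t$, and put $x_r=mg_r$. Then $\|\Sigma^{-1}\|\le3/(1+x_r)$ at time $r$, and
\[
\Bigl|\frac{\gamma_j^t}{g_t}-1\Bigr|\le\frac Cm\sum_{r<t}\frac{a^{t-r}g_r}{g_t}\Bigl\{\frac{x_r\|y\|^2}{(1+x_r)^2}+\frac{x_r}{1+x_r}\Bigr\}.
\]
If $a^rg_0\le g_\infty$, the weight $a^{t-r}g_r/g_t$ is at most $Ca^{t-r}$. Otherwise the weight is at most $1$, and $x_r$ is within a factor $2$ of the geometric sequence $ma^rg_0$. The right side is thus at most $C(\|y\|^2+\log p)/m=o(1)$, uniformly in $b$, which closes the induction. Finally, $\|\mu^t\|\le2g_t\|A\|\|u^t\|\le C\|y\|/\sqrt m$. This is the claim in normalized units.
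\end{proof}

\noindent{\bf Proof of Proposition \ref{global}}
\begin{proof}
At a maximizer, $q(\lambda_j)$ is a Gamma law with shape $(1+\nu)/2$ and mean $1/\gamma_j$. For such factors, optimizing over $q(\beta)$ shows that $-2\,\mathrm{ELBO}$ equals $\cL(\gamma)+\sum_j(\nu\log\gamma_j+2b/\gamma_j)$ up to a constant. A minimizer is a fixed point of \eqref{cavi}, so $\gamma_j\ge b$. Raising $\gamma_j$ by $1$ changes the objective by at most
\[
\log(1+S_j)-\frac{Q_j^2}{1+S_j}+\nu\log(1+1/b).
\]
The last term is $o(1)$ and $S_j\le2$, so $\|A^Tu\|_\infty\le2$.

Half-spaces in $\mathbb R^n$ have Vapnik--Chervonenkis dimension $n+1=o(p)$. The uniform law of large numbers for the columns of $X$ therefore gives $\min_{\|x\|=1}\|X^Tx\|_\infty\to\infty$ in probability. Hence $\|u\|=o_P(\sqrt n)$. Since $u=y-A\hat\mu$, we conclude that $\|A(\hat\mu-\theta)\|^2=\|\noise-u\|^2=(1+o_P(1))n$.
\end{proof}

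\end{document}
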